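# Hidden layers and local learning rules for a Hawkes network with finite synaptic precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-layer Hawkes network trained by expert aggregation is known to learn on average: if some weights separate two classes with safety discrepancy $\gamma$, it reaches a network discrepancy of about $\gamma$. We ask whether hidden layers turn this into correct classification. We assume that learning relies on $Q$ averaged gains, each known up to a precision $\tau$, and we consider the worst separable task on sufficiently many input neurons. For gains that are balanced between the classes, the answer is no: no architecture guarantees a discrepancy above $O(\gamma\ln^8(Q/(\tau\gamma)))$. This covers the original gain and bounded policy-gradient rules. Adding one class-independent term to the gain lets a feedforward network of polynomial size reach any error. Finally, for arbitrary gains computed from the class and from lower layers only, depth is unavoidable: with a fixed number $L$ of layers, beating chance by a constant requires $Q/\tau\ge\exp(\Omega(\gamma^{-1/(6L)}))$.

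## 1 INTRODUCTION

A synapse has access to the spikes around it and to a few broadcast signals. A basic problem of theoretical neuroscience is to determine which tasks can be learned from so little information.

Jaffard, Vaiter, Muzy and Reynaud-Bouret (2024) gave a positive result for a network of Hawkes processes. In their algorithm, HAN, each output neuron treats its presynaptic neurons as experts. The gain of an expert is its activity, counted positively or negatively according to the class of the object. Suppose that some fixed weights make the correct output neuron spike more than the others, by at least $\gamma$, on every object. They prove that, with linear neurons, HAN asymptotically achieves a gap of at least $\gamma$ *on average* over the objects.

For small $\gamma$, this is far from correct classification: an average gap of $\gamma$ is compatible with an error close to $1/2$. The same authors ask whether their rule extends to hidden layers, and whether similar guarantees hold for three-factor rules. One would hope that hidden layers amplify the average gap until almost every object is well classified. We show that this depends on a simple property of the gain, and that it cannot be done with few layers.

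Our results concern two classes. They assume that synapses use gains averaged over many objects, each average being known up to a precision $\tau$. We write $Q$ for the total number of such averages. The lower bounds concern the worst task and require sufficiently many input neurons ($1/\gamma$ is enough).

**Contributions.**

- **Hidden layers do not amplify balanced gains** (Theorem 3.1). These gains include those of HAN, three-factor rules with reward $\pm1$, and bounded policy-gradient rules. For any architecture, even a recurrent one, the guaranteed gap is at most $\gamma$ times a polylogarithm of $Q/(\tau\gamma)$. One-layer HAN is therefore optimal up to this factor.
- **One class-independent term suffices** (Theorem 3.2). With this term, a feedforward Hawkes network with one neuron per layer learns every feasible task. Its weights are given by exponential aggregation, and its depth is polynomial in $1/\gamma$ and in the inverse error.
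- **Without feedback, many layers are necessary** (Theorem 3.3). This holds for all gains computed from the class and from lower layers. If $Q/\tau$ is at most quasi-polynomial in $1/\gamma$, beating chance by a constant takes $\Omega(\ln(1/\gamma)/\ln\ln(1/\gamma))$ layers. Each additional level of adaptivity can give an exponential saving (Proposition 4.1).

**Related Work.** CHANI (Jaffard, Vaiter and Reynaud-Bouret, 2024) adds to HAN hidden layers trained on class-independent correlations. It provably learns classes that are defined by feature correlations. Baldi and Sadowski (2016) argue that deep layers must receive information about the target. In our lower bounds every neuron receives the class. Frémaux et al. (2010) split reward-modulated plasticity into a reward term and an unsupervised bias, and find the bias harmful in their tasks. Theorem 3.1 shows that, in our model, some unsupervised term is needed in the worst case.

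Averaged gains are statistical queries (Kearns, 1998), and balanced gains are correlational statistical queries (Bshouty and Feldman, 2002). Feasible tasks are halfspaces with a margin. The closest result to Theorem 3.1 is due to Feldman (2011). He proved that correlational queries cannot learn conjunctions to vanishing error in polynomial time under all distributions. For margin halfspaces, we obtain a bound exponential in a power of $1/\gamma$, already at error $1/2-\gamma^{1-\delta}$.

The closest result to Theorem 3.3 is due to Dagan and Feldman (2020). They proved an exponential lower bound for margin halfspaces with *one* round of statistical queries, and left the case of several rounds open. Theorem 3.3 gives such a bound for every fixed number of rounds, with exactly separable data and an arbitrary output classifier. The lower bounds of Long and Servedio (2013) and Kornowski and Shamir (2024) concern more restricted learners: black-box boosting, and the search for a separating hyperplane by matrix-vector products.

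We borrow from Dagan and Feldman the idea that a small, well-separated mass can mask the moments of the rest. Hiding a moment-matched distribution along a random direction is due to Diakonikolas et al. (2017). The new ingredients are a mask whose visible part does not depend on the target, and a masking step that can be iterated. Theorem 3.2 is a spiking version of gradient boosting (Friedman, 2001). That class-independent statistics make margin learning possible is known (Feldman, 2011; Daniely and Feldman, 2019), and we include this theorem to show how little HAN has to change.

## 2 FRAMEWORK

### 2.1 First notations and set-up

There are two classes $A$ and $B$, and a set $I$ of input neurons. An object is identified with a vector $p\in[0,1]^I$ and is presented for $N$ time steps. During this time, neuron $i$ emits independent Bernoulli variables $X^i_t$ of parameter $p_i$. The joint law of the input spikes depends only on $p$.

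A *task* is a pair $(P_A,P_B)$ of distributions of objects. We write $\mathbb E_A$ and $\mathbb E_B$ for the corresponding expectations, including the randomness of the spikes.

### 2.2 The network

Every other neuron $j$ follows a discrete-time Hawkes process:
$$
\mathbb P(X^j_t=1\mid\text{past})=\varphi_j\Big(\alpha^j+\sum_i w^{i\to j}\sum_{k=1}^K h^{i\to j}(k)X^i_{t-k}\Big).
$$
Here $\varphi_j$ takes values in $[0,1]$, and negative weights represent inhibition. The graph is arbitrary.

A *readout* is a function $f$ of the spike trains with values in $[0,1]$. Its *discrepancy* is
$$
\mathrm{Disc}(f)=\mathbb E_Af-\mathbb E_Bf .
$$
If $\hat p^A,\hat p^B$ are the empirical rates of two output neurons, then $f=(1+\hat p^A-\hat p^B)/2$ gives the expected network discrepancy of HAN. If $f$ is the indicator that the network answers $A$, then the error on equally likely classes is $(1-\mathrm{Disc}(f))/2$.

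### 2.3 Learning rule

A *gain* is a pair $(g_A,g_B)$ of functions of the spike trains with values in $[-1,1]$. The function $g_j$ is used when the object is in class $j$. The mean value of the gain is
$$
G=\mathbb E_Ag_A+\mathbb E_Bg_B .
$$
For fixed weights, let $\psi_j(p)$ be the expectation of $g_j$ when the object is $p$.

Learning proceeds in sessions. In each session, the weights are frozen and some mean gains are recorded. A *rule of size $Q$* records $Q$ values in total. Thus $S$ plastic synapses updated $T$ times give $Q=ST$.

The weights and gains of a session may be any measurable functions of a random seed and of the values recorded earlier. The same holds for the final weights and the readout. In particular, every expert aggregation algorithm is allowed.

**Assumption 2.1 (Precision $\tau$).** Each recorded value is within $\tau\in(0,1]$ of the corresponding mean gain.

By Hoeffding's inequality, this holds with probability $1-\alpha$ if each session averages over $O(\tau^{-2}\ln(2Q/\alpha))$ fresh objects of each class. We say that a rule *guarantees* a performance if it achieves it in expectation for every recording that satisfies Assumption 2.1. Some limit on precision is needed for lower bounds, since an exact sum could store whole objects. Section 3.4 treats random synaptic noise.

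**Definition 2.2 (Depth).** A rule has *depth $L$* if its $Q$ values are divided in advance into $L$ levels, such that the pair $(\psi_A,\psi_B)$ of each value is determined by the seed and by the values of lower levels.

Consider a feedforward network with $L$ plastic layers, where each layer computes its weights from its own gains. If these gains depend only on the class and on the spikes of lower layers, the rule has depth $L$. This is true whether the layers are trained successively or simultaneously. Neurons with fixed weights are not counted.

### 2.4 Gain formula

**Definition 2.3 (Balanced gain).** A gain is *balanced* if $\psi_A(p)+\psi_B(p)$ does not depend on $p$.

The following gains are balanced.

- **HAN:** $g_A=-g_B=\pm\hat p^i$, where $i$ is an input or hidden neuron.
- **Three-factor rules with reward $\pm1$:** $g_j=R_je$. Here $e$ is any eligibility trace in $[-1,1]$, such as a spike-timing term. The reward $R_j$ is $1$ if the network answers $j$ and $-1$ otherwise, so $R_A+R_B=0$.
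- **Policy-gradient rules** (Williams, 1992): $g_j=(\mathbf 1\{\text{answer}=j\}-b)e$. Here $b\in[0,1]$ is a baseline and $e\in[-1,1]$ has mean zero given the object. Indeed, $g_A+g_B=(1-2b)e$.

### 2.5 Feasible weight family

**Definition 2.4.** A task is *$\gamma$-feasible* if there are probability vectors $q^A,q^B$ on $I$ such that $\langle q^A-q^B,p\rangle\ge\gamma$ almost surely under $P_A$, and $\langle q^A-q^B,p\rangle\le-\gamma$ almost surely under $P_B$.

This is the feasibility hypothesis of the oracle inequality for HAN, with safety discrepancy at least $\gamma$.

## 3 THEORETICAL RESULTS

All proofs are in the appendix. The constants are not optimized.

### 3.1 Balanced gains

We first recall the guarantee of HAN in the present setting. Let $d_i=\mathbb E_Ap_i-\mathbb E_Bp_i$, and let $G_i$ be its recorded value. The exponentially weighted average (EWA) gives two linear output neurons the weights $w^A_i\propto e^{\eta G_i}$ and $w^B_i\propto e^{-\eta G_i}$. Feasibility implies $\max_i d_i-\min_i d_i\ge2\gamma$. The network discrepancy is therefore
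$$
\tfrac12\langle w^A-w^B,d\rangle\ \ge\ \gamma-2\tau-\frac{\ln|I|}{\eta}. \tag{1}
$$

**Theorem 3.1 (No amplification).** *Let $\gamma\in(0,1]$ and $n=\lceil64\ln(20Q/(\tau\gamma))\rceil$. Suppose $|I|\ge3n^2$. For every rule of size $Q$ whose gains are all balanced, there are a $\gamma$-feasible task and a recording of precision $\tau$ such that the final readout satisfies*
$$
\mathbb E\,\mathrm{Disc}(f)\le601\,n^8\gamma .
$$

There is no restriction on depth or on recurrence. When $Q/\tau$ is polynomial in $1/\gamma$, the bound matches (1) up to a polylogarithmic factor. The restriction of HAN to average learning thus comes from its gain and cannot be removed by changing the architecture.

Suppose that $|I|\ge1/\gamma$ and that $\gamma$ is small. Then guaranteeing error $0.49$ with balanced gains requires $Q/\tau\ge\exp(c\gamma^{-1/8})$, for some constant $c>0$. For fixed $\delta\in(0,1)$, even error $1/2-\gamma^{1-\delta}$ requires $Q/\tau\ge\exp(c\gamma^{-\delta/8})$.

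### 3.2 Adding a class-independent term

Let $\hat p^j_t=K^{-1}\sum_{k=1}^KX^j_{t-k}$ and $\varphi=(\cdot)_+\wedge1$. Consider a chain of neurons $0,1,\dots,L$. Neuron $0$ spikes independently with probability $1/2$. Neuron $\ell\ge1$ spikes with conditional probability
$$
\varphi\Big(\hat p^{\ell-1}_t+\beta\sum_{i\in I}(w^{i^+\to\ell}-w^{i^-\to\ell})\,\hat p^i_t\Big),
$$
where its $2|I|$ plastic weights form a probability vector.

Take $N=(L+1)K$ and write $\hat p^j=\hat p^j_{N+1}$. In session $\ell$, connection $i^+$ of neuron $\ell$ receives the gain
$$
\hat p^i\big(\mathbf 1\{\text{class }A\}-\tfrac12\big)+\hat p^i\big(\tfrac12-\hat p^{\ell-1}\big). \tag{2}
$$
Connection $i^-$ uses the opposite of the recorded value. The weights are then set by EWA with rate $\eta$. The network answers $A$ when $\hat p^L>1/2$.

The first term of (2) is half the gain of HAN. The second is an anti-Hebbian term that ignores the class. No gain involves the activity of the neuron being trained or of a higher one.

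**Theorem 3.2 (Correct classification).** *Let $\gamma,\varepsilon\in(0,1]$ and set*
$$
\beta=\frac{\varepsilon\gamma}{100},\qquad L=\Big\lceil\frac{\ln(16/\varepsilon)}{\beta\gamma}\Big\rceil,\qquad K\ge\frac{16(L+1)^2}{\beta^2},\qquad\eta\ge\frac{4\ln(2|I|)}{\beta}.
$$
*If $\tau\le\beta/4$, this rule of depth $L$ and size $L|I|$ guarantees error at most $\varepsilon$ on every $\gamma$-feasible task.*

### 3.3 The number of layers

The next theorem allows all gains, balanced or not.

**Theorem 3.3 (Depth is necessary).** *Let $\varepsilon\in(0,1]$, let $n\ge64\ln(20Q/(\tau\varepsilon))$ be an integer, and set*
$$
\gamma_0=\Big(\frac{\varepsilon}{1152\,L^3n^6}\Big)^L .
$$
*Suppose $|I|\ge4Ln$. For every rule of depth $L$ and size $Q$, there are a $\gamma_0$-feasible task and a recording of precision $\tau$ such that $\mathbb E\,\mathrm{Disc}(f)\le\varepsilon$.*

Fix $\varepsilon$ and let $|I|\ge1/\gamma$. Suppose that a rule guarantees a discrepancy larger than $\varepsilon$ on all $\gamma$-feasible tasks. With the smallest admissible $n$, the theorem gives $1152L^3n^6>\varepsilon\gamma^{-1/L}$. As $\gamma\to0$, this has two consequences.

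- For fixed $L$, one needs $Q/\tau\ge\exp(\Omega(\gamma^{-1/(6L)}))$.
- If $\ln(Q/\tau)$ is at most a fixed power of $\ln(1/\gamma)$, one needs $L=\Omega(\ln(1/\gamma)/\ln\ln(1/\gamma))$.

The proofs of Theorems 3.1 and 3.3 remain valid if the gains and the readout observe $p$ itself. They are therefore lower bounds for all correlational statistical query algorithms and for all $L$-round statistical query algorithms, respectively.

### 3.4 Random synaptic noise

The recording errors need not be adversarial.

**Proposition 3.4.** *Suppose each session uses $M$ fresh objects of each class. Suppose each recorded value is the empirical mean gain plus an independent $\mathcal N(0,\tau^2)$ variable. Then Theorems 3.1 and 3.3 hold for this recording, with $2Q/(\tau\sqrt M)$ added to their bounds.*

## 4 TWO CONCRETE EXAMPLES

We describe here the tasks behind the lower bounds. The appendix gives their exact definitions.

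### 4.1 A hidden slab

An object is a point $x$ of a sphere, or the origin. The input neurons code the products $x_ix_j$ and a constant. For an unknown direction $v$, objects of class $B$ satisfy $\langle v,x\rangle=0$, and objects of class $A$ satisfy $|\langle v,x\rangle|\ge t$. The task is feasible because $\langle v,x\rangle^2-t^2/2$ is linear in the inputs.

Most objects of class $A$ lie at $|\langle v,x\rangle|=t$, very close to class $B$. The remaining fraction $\varepsilon$ is arranged so that $P_A-P_B$ has the same low-degree moments as $\varepsilon(\text{uniform law}-\delta_0)$. This measure does not depend on $v$. A balanced gain sees only $P_A-P_B$, so no session provides information about $v$ on which the next one could build.

### 4.2 Nested tasks

Start from any task, shrink it, and add a small mass of easy objects. These objects are chosen so that the low-degree moments of the mixture do not depend on the original task. Then apply a random rotation.

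One level of gains can find the easy objects, but it sees nothing of the original task. Repeating the operation $L$ times uses up $L$ levels. For these tasks, the count is exact.

**Proposition 4.1 (Depth hierarchy).** *Fix $L,n,\varepsilon$ as in Theorem 3.3. There is one rule of depth $L+1$ and size at most $4L^2n$ that guarantees error at most $\varepsilon$ on all the tasks built in the proof of that theorem. It needs precision $\gamma_0^3$ and a duration $N$ polynomial in $1/\gamma_0$.*

For fixed $L$ and $\varepsilon<1/3$, the ratio $Q/\tau$ needed for error $\varepsilon$ on these tasks is thus polynomial in $n$ at depth $L+1$ and exponential in $n$ at depth $L$.

## 5 CONCLUSION

At finite synaptic precision, and on the worst feasible task, hidden layers add at most a polylogarithmic factor to the guarantee of HAN as long as the gains stay balanced. A class-independent correlation removes this obstacle. In the absence of feedback, the depth must then grow as the safety discrepancy decreases, unless $Q/\tau$ is exponentially large.

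We do not claim that the depth in Theorem 3.2 is optimal. Our lower bounds also say nothing about rules that exploit exact gains of individual objects. A natural next question is which of the class-independent terms observed in biological plasticity can play the role of the second term of (2).

---

# Appendix

## A PRELIMINARY LEMMAS

Throughout, $n\ge32$ and $\delta_n=20e^{-n/32}$. For vectors, $|\cdot|$ is the Euclidean norm.

**Coding.** A vector $\xi\in[-1,1]^d$ is coded by $2d$ input neurons $(i,\pm)$ with rates $(1\pm\xi_i)/2$. Unused inputs are silent.

Suppose $\langle w,\xi\rangle\ge\gamma\|w\|_1$ on class $A$ and $\langle w,\xi\rangle\le-\gamma\|w\|_1$ on class $B$, for some $w\neq0$. Then the task is $\gamma$-feasible. Indeed, let $q^A$ put mass $|w_i|/\|w\|_1$ on $(i,\operatorname{sign}w_i)$, and let $q^B$ put the same mass on the opposite neuron.

**Polynomials.** The Legendre polynomials $\mathsf L_m$ are bounded by $1$ on $[-1,1]$ and have mean square $1/(2m+1)$. Expanding in this basis shows that every polynomial $R$ of degree less than $n$ satisfies, on every interval $J$,
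$$
\max_J|R|\le\frac{n^2}{|J|}\int_J|R|. \tag{3}
$$

**Embedding in a sphere.** For $\zeta$ in the unit ball of $\mathbb R^d$, define the random point
$$
\Gamma(\zeta)=\big(\zeta,\sqrt{1-|\zeta|^2}\,u\big)\in S^{d+n-1},
$$
where $u$ is uniform on $S^{n-1}$.

**Lemma A.1 (Rotation).** *Let $\nu$ be a signed measure on $\{|\zeta|\le1/2\}$ of total variation at most $2$. Suppose $\int R\,d\nu=0$ for all polynomials of degree less than $n$. Let $\psi:S^{d+n-1}\to[-1,1]$ be measurable, and let $U$ be a uniform orthogonal matrix. Then*
$$
\mathbb E_U\Big(\int\mathbb E_u\,\psi(U\Gamma(\zeta))\,d\nu(\zeta)\Big)^2\le\delta_n .
$$

*Proof.* Let $\tilde\nu$ be the image of $\nu$ under the kernel $\Gamma$. Odd moments of $u$ vanish, so averaging a polynomial of $\Gamma(\zeta)$ over $u$ gives a polynomial of $\zeta$ of no larger degree. Hence $\tilde\nu$ also annihilates polynomials of degree less than $n$.

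Write $\psi=\sum_j\psi^{(j)}$ in spherical harmonics. Let $C_j$ be the Gegenbauer polynomials of the sphere, normalized by $C_j(1)=1$. We use the Funk–Hecke and Laplace formulas (Atkinson and Han, 2012):
$$
\mathbb E_U[\psi(Ux)\psi(Ux')]=\sum_j\|\psi^{(j)}\|_2^2\,C_j(\langle x,x'\rangle),\qquad C_j(s)=\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,\omega\big)^j .
$$
Here $\omega$ is a coordinate of a uniform point of $S^{d+n-2}$. Since $|C_j|\le1$, the series converges uniformly, and the quantity to bound equals
$$
\sum_j\|\psi^{(j)}\|_2^2\iint C_j(\langle x,x'\rangle)\,d\tilde\nu(x)\,d\tilde\nu(x').
$$
The terms with $j<n$ vanish.

Let $j\ge n$. A coordinate of a uniform point of $S^{m-1}$ exceeds $s$ in absolute value with probability at most $2e^{-ms^2/2}$ (Ball, 1997). For independent $u,u'$ we have
$$
|\langle\Gamma(\zeta),\Gamma(\zeta')\rangle|\le\tfrac14+|\langle u,u'\rangle|,
$$
which is at most $1/2$ except with probability $2e^{-n/32}$. For $|s|\le1/2$, splitting according to whether $|\omega|\le1/2$ gives $|C_j(s)|\le2^{-n/2}+2e^{-n/8}$.

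Each double integral is therefore at most $4\cdot5e^{-n/32}$. Finally, $\sum_j\|\psi^{(j)}\|_2^2\le1$. ∎

In both lower bounds we draw a random task, independently of the seed, and assign a *reference value* $G^{\rm ref}$ to each gain. The *ideal run* is the run in which the rule receives these reference values.

**Lemma A.2 (Ideal run).** *Let $\theta\in(0,1]$ and $n\ge64\ln(20Q/(\tau\theta))$. Suppose each gain of the ideal run satisfies $\mathbb E(G-G^{\rm ref})^2\le4\delta_n$. Suppose also that the readout of the ideal run has expected discrepancy at most $\Delta$. Then some task and some recording of precision $\tau$ give expected discrepancy at most $\Delta+\theta/2$.*

*Proof.* The condition on $n$ gives
$$
\delta_n\le\frac1{20}\Big(\frac{\tau\theta}{Q}\Big)^2. \tag{4}
$$
Record $G^{\rm ref}$ when it is within $\tau$ of $G$, and record $G$ otherwise. This recording has precision $\tau$. By Chebyshev's inequality, the resulting run differs from the ideal run with probability at most $4Q\delta_n/\tau^2\le\theta/5$.

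Discrepancies lie in $[-1,1]$, so the expected discrepancy is at most $\Delta+2\theta/5$ on average over the task. The same bound therefore holds for some task. ∎

## B PROOFS

### B.1 Proof of Theorem 3.1

Set $\varepsilon=600n^8\gamma$. We may assume $\varepsilon<1$, since otherwise the bound is trivial. Let $\mu$ be the law of the first coordinate of a uniform point of $S^n$, and set
$$
r=\frac2{\sqrt{n+1}},\qquad t=\frac{r\sqrt\varepsilon}{32n^3},\qquad J=\{s:t\le|s|\le r\}.
$$

**Step 1: matching moments.** The density of $\mu$ is $c(1-s^2)^{(n-2)/2}$ for some constant $c$. On $[-r,r]$ it lies between $c/8$ and $c$, because
$$
(1-r^2)^{(n-2)/2}\ge e^{-2(n-2)/(n-3)}\ge\tfrac18 .
$$
Chebyshev's inequality gives $\mu([-r,r])\ge3/4$, so $cr\ge3/8$.

For a polynomial $R$ of degree less than $n$, let $S=\max_{[-r,r]}|R|$ and
$$
\Lambda(R)=\int_{|s|<t}R\,d\mu-\frac{1-\varepsilon}{\varepsilon}\Big(\frac{R(t)+R(-t)}2-R(0)\Big).
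$$
By (3) and $t\le r/(2n^2)$,
$$
\int_J|R|\,d\mu\ge\frac c8\Big(\frac{2rS}{n^2}-2tS\Big)\ge\frac{crS}{8n^2}.
$$
Markov's inequality for derivatives, applied twice, gives $|R''|\le n^4S/r^2$ on $[-r,r]$. Hence
$$
|\Lambda(R)|\le2tcS+\frac{t^2n^4S}{2\varepsilon r^2}\le\frac{crS}{16n^2}+\frac{S}{2048n^2}\le\frac{crS}{8n^2}\le\int_J|R|\,d\mu .
$$
By the Hahn–Banach theorem, there is a function $h$ supported on $J$, with $|h|\le1$, such that $\Lambda(R)=\int hR\,d\mu$ for all these polynomials.

Let $\mu'=\mathbf 1\{|s|\ge t\}(1+h)\mu$. This measure is nonnegative, and taking $R=1$ shows that it is a probability measure. By construction, the signed measure
$$
\nu=(1-\varepsilon)\Big(\frac{\delta_t+\delta_{-t}}2-\delta_0\Big)+\varepsilon(\mu'-\mu)
$$
annihilates polynomials of degree less than $n$. It is supported in $[-r,r]\subset[-1/2,1/2]$ and has total variation at most $2$.

**Step 2: the task.** Draw a uniform orthogonal matrix $U$ of size $n+1$, and let $v$ be its first column.

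- In class $A$, let $x=U\Gamma(s)$, where $s$ has law $(1-\varepsilon)(\delta_t+\delta_{-t})/2+\varepsilon\mu'$.
- In class $B$, let $x=U\Gamma(0)$ with probability $1-\varepsilon$, and $x=0$ otherwise.

The object codes the vector $\xi=((x_ix_j)_{i,j},1)$. This uses $2((n+1)^2+1)\le3n^2$ input neurons.

Take $w=((v_iv_j)_{i,j},-t^2/2)$. Then $\langle w,\xi\rangle=\langle v,x\rangle^2-t^2/2$ and $\|w\|_1\le n+2$. The task is $\gamma$-feasible, since
$$
\frac{t^2}{2(n+2)}=\frac{\varepsilon}{512\,n^6(n+1)(n+2)}\ge\frac{\varepsilon}{600n^8}=\gamma .
$$

**Step 3: the ideal run.** We regard functions of the object as functions of $x$. If $s$ has law $\mu$, then $U\Gamma(s)$ is uniform on the sphere. Thus every function $\psi$ with values in $[-1,1]$ satisfies
$$
\mathbb E_A\psi-\mathbb E_B\psi=\varepsilon\big(\mathbb E_{\rm unif}\psi-\psi(0)\big)+\int\mathbb E_u\,\psi(U\Gamma(s))\,d\nu(s). \tag{5}
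$$
A balanced gain satisfies $\psi_A+\psi_B=c_0$ for some constant $c_0$. Its mean value is then $G=c_0+\mathbb E_A\psi_A-\mathbb E_B\psi_A$. Define
$$
G^{\rm ref}=c_0+\varepsilon\big(\mathbb E_{\rm unif}\psi_A-\psi_A(0)\big).
$$
This value does not involve $U$, so the entire ideal run is independent of $U$. By (5) and Lemma A.1, each of its gains satisfies $\mathbb E(G-G^{\rm ref})^2\le\delta_n$.

Now apply (5) to the conditional mean of the final readout given the object, which takes values in $[0,1]$. The expected discrepancy of the ideal run is at most $\varepsilon+\sqrt{\delta_n}$. By (4) with $\theta=\gamma$, this is at most $\varepsilon+\gamma/2$. Lemma A.2 gives the bound $\varepsilon+\gamma\le601n^8\gamma$. ∎

### B.2 Proof of Theorem 3.2

Let $\mathbb E=(\mathbb E_A+\mathbb E_B)/2$ and $Y=\mathbf 1\{\text{class }A\}$. For the learned weights, define functions of the object by
$$
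h_\ell=\sum_i(w^{i^+\to\ell}-w^{i^-\to\ell})p_i,\qquad r_0=\tfrac12,\qquad r_\ell=\varphi(r_{\ell-1}+\beta h_\ell).
$$

**Spikes follow rates.** An average of $K$ spikes differs from the average of their conditional probabilities by a martingale term whose $L^2$ norm is at most $1/(2\sqrt K)$. Since $\varphi$ is $1$-Lipschitz, induction on $\ell$ gives
$$
\mathbb E|\hat p^\ell_t-r_\ell|\le\frac{\ell+1}{\sqrt K}\qquad\text{for }t>(\ell+1)K. \tag{6}
$$
Hence the expectation of (2) is within $(L+1)/\sqrt K\le\beta/4$ of $\mathbb E[p_i(Y-r_{\ell-1})]$. Half the recorded value is therefore within $\beta/4+\tau/2\le3\beta/8$ of this quantity.

**Each layer makes progress.** Let $V_\ell=\mathbb E(Y-r_\ell)^2$. Put mass $q^A_i/2$ on $i^+$ and mass $q^B_i/2$ on $i^-$. This probability vector satisfies
$$
\mathbb E\Big[(Y-r_{\ell-1})\frac{\langle q^A-q^B,p\rangle}2\Big]\ge\frac\gamma2\,\mathbb E|Y-r_{\ell-1}|\ge\frac\gamma2V_{\ell-1}.
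$$
The EWA average of the recorded values is within $\ln(2|I|)/\eta\le\beta/4$ of their maximum. Therefore
$$
\mathbb E[(Y-r_{\ell-1})h_\ell]\ge\frac\gamma2V_{\ell-1}-2\cdot\frac{3\beta}8-\frac\beta8\ge\frac\gamma2V_{\ell-1}-\beta .
$$
Clipping does not increase the distance to $Y$, and $|h_\ell|\le1$. It follows that
$$
V_\ell\le(1-\beta\gamma)V_{\ell-1}+3\beta^2,\qquad\text{so}\qquad V_L\le\tfrac14e^{-\beta\gamma L}+\frac{3\beta}{\gamma}.
$$

A classification error requires $|Y-r_L|\ge1/4$ or $|\hat p^L-r_L|\ge1/4$. By Markov's inequality and (6), its probability is at most
$$
16V_L+\beta\le\frac\varepsilon4+\frac{48\varepsilon}{100}+\frac{\varepsilon}{100}\le\varepsilon. \qquad∎
$$

### B.3 Proof of Theorem 3.3

We need a preliminary lemma. Let $\sigma$ be uniform on $[1/(2n^2),1]$, and let $\xi$ be independent of $\sigma$ and uniform on $[-1,1]^d$.

**Lemma B.1 (Mask).** *Let $a\in(0,1)$. For $\zeta\in\mathbb R^d$ with $\|\zeta\|_1\le a/(24n^4)$, there is a probability measure $m_\zeta$ on the possible values of $(\sigma,\sigma\xi)$ with the following properties. It depends measurably on $\zeta$, and $m_0$ is the law of $(\sigma,\sigma\xi)$. Moreover, the moments of degree less than $n$ of*
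$$
(1-a)\,\delta_{(0,\zeta)}+a\,m_\zeta
$$
*do not depend on $\zeta$.*

*Proof.* For $m<n$, the coefficient of $s^j$ in $\mathsf L_m(2s-1)$ has absolute value $\binom mj\binom{m+j}j\le n^{2j}$. Expanding in this basis, the $j$-th coefficient of a polynomial $R$ of degree less than $n$ is at most $n^{2j+2}\int_0^1|R|$ in absolute value.

By (3), the interval $[0,1/(2n^2)]$ carries at most half of $\int_0^1|R|$. Hence $\int_0^1|R|\le2\,\mathbb E|R(\sigma)|$. The Hahn–Banach theorem gives functions $e_j$, for $1\le j<n$, such that
$$
|e_j|\le2n^{2j+2},\qquad\mathbb E[e_j(\sigma)\sigma^i]=\mathbf 1\{i=j\}\quad(0\le i<n).
$$

Let $\lambda_m\le2^m$ be the leading coefficient of $\mathsf L_m$. For a multi-index $k$ of total degree $|k|$, set
$$
c_k(\xi)=\prod_i(2k_i+1)\lambda_{k_i}\mathsf L_{k_i}(\xi_i).
$$
Then $|c_k|\le6^{|k|}$. If $|k'|\le|k|$ and $k'\ne k$, then $k'_i<k_i$ for some $i$. Orthogonality thus gives
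$$
\mathbb E[c_k(\xi)\xi^{k'}]=\mathbf 1\{k=k'\}\qquad\text{whenever }|k'|\le|k| .
$$
Define
$$
h_\zeta(\sigma,\xi)=\frac{1-a}a\sum_{j=1}^{n-1}e_j(\sigma)\sum_{|k|=j}\zeta^kc_k(\xi).
$$
Since $\sum_{|k|=j}|\zeta^k|\le\|\zeta\|_1^j$, we have
$$
|h_\zeta|\le\frac{2n^2}{a}\sum_{j\ge1}\big(6n^2\|\zeta\|_1\big)^j\le1 .
$$

Consider a monomial $R(s,y)=s^iy^{k'}$ of degree $j=i+|k'|<n$. At the point $(\sigma,\sigma\xi)$ it equals $\sigma^j\xi^{k'}$. By the relations above, $\mathbb E[h_\zeta R(\sigma,\sigma\xi)]$ equals $\frac{1-a}a\zeta^{k'}$ if $i=0$ and $j\ge1$, and it vanishes otherwise. So every polynomial of degree less than $n$ satisfies
$$
a\,\mathbb E[h_\zeta R(\sigma,\sigma\xi)]=(1-a)\big(R(0,\zeta)-R(0,0)\big).
$$
The measure $m_\zeta=(1-h_\zeta)m_0$ has the required properties. ∎

**Step 1: the tasks.** Set
$$
D=1+L(n+1)\le2Ln,\qquad a=\frac\varepsilon{2L},\qquad\delta=\frac a{24n^4\sqrt D},\qquad\kappa=\frac1{2\sqrt D}.
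$$
For $\ell=L,L-1,\dots,1$, we define a Markov kernel $T_\ell$. It acts on the unit ball of $\mathbb R^d$, where $d=1+(L-\ell)(n+1)$. Given $z$, it proceeds as follows.

1. With probability $1-a$, set $y=(0,\delta z)$. We call this the *inner branch*.
2. Otherwise, draw $y$ from $m_{\delta z}$. We call this the *mask branch*.
3. Return $U_\ell\Gamma(\kappa y)\in\mathbb R^{d+1+n}$.

The $U_\ell$ are independent uniform orthogonal matrices, drawn once for the task. Lemma B.1 applies because $\|z\|_1\le\sqrt D$. We also have $|\kappa y|\le1/2$.

Draw a uniform sign $b$ and let $\rho_b=T_1\cdots T_L\delta_b$, where $T_L$ acts first. This is a law on $S^{D-1}$. With $z\sim\rho_b$, objects of class $A$ code $z$ and objects of class $B$ code $-z$. This uses $2D\le4Ln$ input neurons.

**Step 2: feasibility.** Suppose a unit vector $w$ satisfies $\langle w,z\rangle\ge g$ almost surely before $T_\ell$ is applied, where $0<g\le1$. Let $w'=U_\ell(2\sqrt D,w,0)$, so that $|w'|\le3\sqrt D$.

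On the inner branch, the scalar product of $w'$ with the output is at least $\kappa\delta g$. On the mask branch, it is at least $\kappa\sigma(2\sqrt D-\sqrt d)\ge\kappa\delta$. Each kernel therefore multiplies the Euclidean margin by at least $\kappa\delta/(3\sqrt D)$.

The initial margin is $1$, and passing to the $\ell^1$ norm costs a factor $\sqrt D$. The safety discrepancy is thus at least
$$
\frac1{\sqrt D}\Big(\frac a{144\,n^4D^{3/2}}\Big)^L\ge\Big(\frac a{144\,n^4D^2}\Big)^L\ge\gamma_0 .
$$

**Step 3: the ideal run.** A gain has mean value $G=\int\psi\,d\rho_b$, where $\psi(z)=\psi_A(z)+\psi_B(-z)\in[-2,2]$. For a gain of level $\ell$, define
$$
G^{\rm ref}=\int\psi\,d(T_1\cdots T_\ell\,\delta_0).
$$
By induction on $\ell$, the functions $\psi$ of level $\ell$ in the ideal run depend only on the seed and on $U_1,\dots,U_{\ell-1}$. Their reference values depend in addition on $U_\ell$.

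Fix such a function, and condition on everything except $U_\ell$. Let $\tilde\psi(x)$ be the mean of $\psi$ under $T_1\cdots T_{\ell-1}\delta_x$. Let $\nu$ be the difference between two laws of $\kappa y$ in the kernel $T_\ell$: the law when its input has distribution $T_{\ell+1}\cdots T_L\delta_b$, and the law when its input is $0$. Then
$$
G-G^{\rm ref}=\int\mathbb E_u\,\tilde\psi(U_\ell\Gamma(\zeta))\,d\nu(\zeta).
$$
Neither $\tilde\psi$ nor $\nu$ depends on $U_\ell$. By Lemma B.1, $\nu$ annihilates polynomials of degree less than $n$. Lemma A.1, applied to $\tilde\psi/2$, gives $\mathbb E(G-G^{\rm ref})^2\le4\delta_n$.

**Step 4: the final readout.** The ideal run does not depend on $b$. Let $F\in[0,1]$ be the conditional mean of its readout given the object. Its discrepancy is
$$
\int\big(F(z)-F(-z)\big)\,d\rho_b(z).
$$
With probability $(1-a)^L\ge1-\varepsilon/2$, all the kernels take the inner branch. On this event, changing the signs of $b$ and of all the padding vectors $u$ changes $z$ into $-z$. The contribution of this event therefore vanishes on average over $b$.

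The complementary event contributes at most $\varepsilon/2$. Lemma A.2 with $\theta=\varepsilon$ concludes the proof. ∎

### B.4 Proof of Proposition 3.4

Modify the ideal run by adding independent $\mathcal N(0,\tau^2)$ variables to the reference values. These variables can be included in the seed, so the estimates on the ideal run in Sections B.1 and B.3 still hold.

An empirical mean gain differs from $G$ by at most $\sqrt{2/M}$ in expectation. The total variation distance between $\mathcal N(m,\tau^2\mathrm{Id})$ and $\mathcal N(m',\tau^2\mathrm{Id})$ is at most $\|m-m'\|_1/(2\tau)$. Couple the actual and ideal runs optimally, session by session. They separate with probability at most
$$
\frac{Q}{2\tau}\Big(2\sqrt{\delta_n}+\sqrt{2/M}\Big).
$$
By (4), this changes the expected discrepancy by at most $\theta/2+2Q/(\tau\sqrt M)$. This estimate replaces Lemma A.2 in both proofs. ∎

### B.5 Proof of Proposition 4.1

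We use the notation of Section B.3. Let $\Omega_\ell$ be the event that $T_1,\dots,T_{\ell-1}$ take the inner branch. Its probability is at least $1/2$.

On $\Omega_\ell$, the final vector is $(\kappa\delta)^{\ell-1}J_\ell z_\ell$ plus padding terms. Here $z_\ell$ is the output of $T_\ell$, with $z_{L+1}=b$, and $J_\ell$ is a linear isometry. The padding terms are centered and orthogonal to the range of $J_\ell$.

Set $v_\ell=J_\ell U_\ell(1,0,\dots,0)$ for $\ell\le L$, and $v_{L+1}=J_{L+1}b$. We have $(\kappa\delta)^L\ge\gamma_0$, $\sigma\ge\delta$ and $a\,\mathbb E\sigma\ge\delta$. This gives three facts.

1. On $\Omega_\ell$, we have $\langle v_s,z\rangle=0$ for all $s<\ell$.
2. On $\Omega_\ell\setminus\Omega_{\ell+1}$, we have $\langle v_\ell,z\rangle\ge\gamma_0$. Here $\Omega_{L+2}=\emptyset$.
3. We have $2\,\mathbb E[z\mathbf 1_{\Omega_\ell}]=c_\ell v_\ell$ with $c_\ell\ge\gamma_0$. For $\ell\le L$, this follows from Lemma B.1 in degree one.

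Let $x=\pm z$ be the presented vector, and let $\hat x$ be its estimate from the input spike counts. Then $\mathbb E|\hat x-x|^2\le D/N$.

Suppose the rule has found unit vectors $\hat v_s$ with $|\hat v_s-v_s|\le\gamma_0/8$ for all $s<\ell$. At level $\ell$, it records the $D$ gains
$$
g_A=-g_B=\hat x_i\,\mathbf 1\big\{|\langle\hat v_s,\hat x\rangle|<\gamma_0/2\text{ for all }s<\ell\big\}.
$$
If $|\hat x-x|\le\gamma_0/8$, facts 1 and 2 show that the indicator equals $\mathbf 1_{\Omega_\ell}$. By Chebyshev's inequality and fact 3, a duration $N$ polynomial in $1/\gamma_0$ puts each mean gain within $\gamma_0^3$ of the corresponding coordinate of $c_\ell v_\ell$.

Let $\hat v_\ell$ be the recorded vector, normalized. At precision $\gamma_0^3$,
$$
|\hat v_\ell-v_\ell|\le\frac{2\cdot2\gamma_0^3\sqrt D}{c_\ell}\le\frac{\gamma_0}8 ,
$$
which completes the induction.

The readout finds the first $\ell$ with $|\langle\hat v_\ell,\hat x\rangle|\ge\gamma_0/2$ and answers according to the sign of this scalar product. By facts 1 and 2, it is correct whenever $|\hat x-x|\le\gamma_0/8$. This fails with probability at most $64D/(N\gamma_0^2)$, which is at most $\varepsilon$ for $N$ polynomial in $1/\gamma_0$. The rule has depth $L+1$ and size $(L+1)D\le4L^2n$. ∎
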